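\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\cPsi}{\overline{\boldsymbol{\Psi}}}
\newcommand{\Rn}{\overline{R}_n}

\title{A convex formulation of maximum likelihood estimation\\ for the two-trait group testing model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two correlated traits are tested in pools of size $k$, solving for the prevalences that reproduce the observed frequencies can give a negative joint prevalence. The main theorem of Haber and Malinovsky states that the likelihood is then maximized where the joint prevalence is zero, and that the maximizer is unique under conditions on the counts. In this paper, we give a short proof which needs no such conditions. After three of the pool probabilities are replaced by their $k$th roots, the log-likelihood is concave and the parameter space is convex by the triangle inequality, and the theorem follows in two paragraphs. This also repairs the original argument, which depends on a concavity lemma that does not hold. The same coordinates show that the associated EM algorithm converges to the maximizer from every interior starting value, including when no pool is negative for both traits.
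\end{abstract}

\section{Introduction}

Testing specimens in pools is a common way to estimate a small prevalence from a limited number of assays \citep[see, for example,][]{thompson1962,swallow1985}. If the assay reports on two traits, the same pools carry information on their joint distribution \citep{ho2000,tebbs2013}. The pool counts are then multinomial, but only some multinomial parameters can arise from pooling. As a result, the maximum likelihood estimator (MLE) cannot always be found by matching the observed frequencies.

This problem was studied by \citet{hm2019}. Their central result, Theorem 2 of that paper, says that when matching fails the likelihood is maximized at a point where the probability of having both traits is zero. Uniqueness is asserted for counts in the interior of the sample space, and when the number of doubly positive pools is the only zero count. The theorem is the basis of their EM algorithm. Its proof combines a Hessian calculation, an argument along a line segment, and separate cases for zero counts; concavity on the resulting face is the subject of a second Hessian calculation. Both calculations omit a term of the chain rule, and the first leads to a false statement: the log-likelihood need not be concave in the prevalences (see Appendix \ref{sec:example}).

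General results cover parts of the problem. Multinomial likelihoods under convex constraints on the cell probabilities are treated by \citet{grend2017}. \citet{levin2023} prove log-concavity of interval censored multinomial likelihoods, using the theory of Lorentzian polynomials \citep{bh2020}, and their result applies to the present model once the joint prevalence has been set to zero.

Our aim is an elementary proof that needs neither Hessian matrices nor these results. We exhibit a change of variables under which the whole problem is a convex program. Minkowski's inequality, Gibbs' inequality and the concavity of the logarithm then give the theorem, with uniqueness for every sample. The idea of moving along a segment toward the unrestricted maximizer is retained from \citep{hm2019}. The coordinates and the uniqueness argument are, to our knowledge, new for this model.

As a separate application, we prove global convergence of the EM algorithm. The argument in \citep{hm2019} appeals to \citet{wu1983} and requires the estimates to stay in the interior of the reduced parameter space. For samples with no doubly negative pool, that condition was supported there only by numerical evidence.

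\section{Statistical model}

Each unit has a status in $S=\{00,10,01,11\}$, the two digits recording the two traits. Units are independent, with status probabilities $\p=(p_{00},p_{10},p_{01},p_{11})$. We write $\cPsi$ for the simplex of all such probability vectors and $\bPsi$ for those with four positive entries. A pool of $k$ units is positive for a trait when at least one of its members is. The status of a pool therefore has distribution $\btheta=\btheta(\p)$, where
\begin{equation}
\label{eq:theta}
\theta_{00}=p_{00}^k,\qquad
\theta_{00}+\theta_{10}=(p_{00}+p_{10})^k,\qquad
\theta_{00}+\theta_{01}=(p_{00}+p_{01})^k,
\end{equation}
and $\theta_{11}=1-\theta_{00}-\theta_{10}-\theta_{01}$.

Among $n\ge1$ independent pools, let $x_s$ be the number with status $s$, and put $\x=(x_s)_{s\in S}$ and $\bar\x=\x/n$. Up to an additive constant, the log-likelihood is
\begin{equation}
\label{eq:ll}
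\ell=\sum_{s\in S}x_s\log\theta_s.
\end{equation}
Terms with $x_s=0$ are omitted and $\log0=-\infty$. We use the symbol $\ell$ in every parametrization.

\section{Maximum likelihood estimation}

Let $S^*=\{00,10,01\}$, and take as coordinates
\[
y_s=\theta_s^{1/k},\qquad s\in S^*.
\]
The probability vectors $\btheta$ on $S$ correspond one-to-one to the points of the compact convex set
\[
B=\{\y\in[0,\infty)^3:\ y_{00}^k+y_{10}^k+y_{01}^k\le1\}.
\]
In terms of the norm $\|(\alpha,\beta)\|=(|\alpha|^k+|\beta|^k)^{1/k}$, equations (\ref{eq:theta}) read
\begin{equation}
\label{eq:h}
p_{00}=y_{00},\qquad
p_{10}=\|(y_{00},y_{10})\|-y_{00},\qquad
p_{01}=\|(y_{00},y_{01})\|-y_{00},
\end{equation}
and the remaining prevalence is
\begin{equation}
\label{eq:g}
p_{11}=g(\y):=1+y_{00}-\|(y_{00},y_{10})\|-\|(y_{00},y_{01})\|.
\end{equation}
For any $\y\in B$, let $h(\y)$ be the vector $\p$ defined by (\ref{eq:h}) and (\ref{eq:g}). The log-likelihood becomes
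\begin{equation}
\label{eq:lly}
\ell(\y)=k\sum_{s\in S^*}x_s\log y_s+x_{11}\log\Bigl(1-\sum_{s\in S^*}y_s^k\Bigr).
\end{equation}
The next lemma says that maximizing it is a convex program. All proofs are collected in Appendix \ref{sec:proofs}.

\begin{lemma}
\label{lm:convex}
\leavevmode
\begin{itemize}
\item[(a)] The map $h$ is a bijection from $C=\{\y\in B:g(\y)\ge0\}$ onto $\cPsi$.
\item[(b)] The functions $g$ and $\ell$ are concave on $B$. In particular, $C$ is convex.
\end{itemize}
\end{lemma}

Let $\bar\y=(\bar x_s^{1/k})_{s\in S^*}$. Gibbs' inequality states that $\sum_s\bar x_s\log\theta_s\le\sum_s\bar x_s\log\bar x_s$ for every probability vector $\btheta$, with equality only at $\btheta=\bar\x$. Thus
\begin{equation}
\label{eq:gibbs}
\ell(\y)<\ell(\bar\y)\qquad\text{for all }\y\in B\setminus\{\bar\y\}.
\end{equation}
In the notation of \citep{hm2019}, the samples with $g(\bar\y)\ge0$ form the set
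\[
\Rn=\left\{\x:\ (\bar x_{00}+\bar x_{10})^{1/k}+(\bar x_{00}+\bar x_{01})^{1/k}-\bar x_{00}^{1/k}\le1\right\},
\]
and those with $g(\bar\y)>0$ form the set $R_n$. For $\x\in\Rn$ we have $\bar\y\in C$, so (\ref{eq:gibbs}) gives the known closed form at once.

\begin{theorem}[Closed form MLE]
\label{thm:closed}
If $\x\in\Rn$, the unique maximizer of $\ell$ over $\cPsi$ is $\hat\p=h(\bar\y)$.
\end{theorem}

\subsection{Maximization over the boundary}

The remaining samples are covered by the main result. It contains Theorem 2 of \citep{hm2019} and drops the conditions placed there on the counts.

\begin{theorem}[Boundary MLE]
\label{thm:main}
If $\x\notin\Rn$, then $\ell$ has exactly one maximizer $\hat\p$ over $\cPsi$, and $\hat p_{11}=0$.
\end{theorem}

The criterion for the open parameter space, Theorem 1 of \citep{hm2019}, is a consequence.

\begin{corollary}
\label{cor:open}
\leavevmode
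\begin{itemize}
\item[(a)] A maximizer of $\ell$ over $\bPsi$ exists if and only if $\x\in R_n$ and all four counts are positive. It is then unique and equal to $h(\bar\y)$.
\item[(b)] If the true parameter is in $\bPsi$, then almost surely these conditions hold for all large $n$.
\end{itemize}
\end{corollary}

\subsection{EM algorithm}

For $\x\notin\Rn$, Theorem \ref{thm:main} confines the search to the face $F=\{\p\in\cPsi:p_{11}=0\}$. We recall the EM algorithm that \citet{hm2019} derived on this face, taking the statuses of all $nk$ units as the complete data. Abbreviate
\[
a=p_{00},\qquad u=p_{00}+p_{10},\qquad v=p_{00}+p_{01}.
\]
At a point of $F$ where $\ell$ is finite, let $r_s=\bar x_s/\theta_s$, with $r_s=0$ if $x_s=0$, and define
\begin{align*}
\rho_{10}&=r_{10}u^{k-1}+r_{11}(1-u^{k-1}),\\
\rho_{01}&=r_{01}v^{k-1}+r_{11}(1-v^{k-1}),\\
\rho_{00}&=r_{00}a^{k-1}+r_{10}(u^{k-1}-a^{k-1})+r_{01}(v^{k-1}-a^{k-1})
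+r_{11}(1-u^{k-1}-v^{k-1}+a^{k-1}).
\end{align*}
The coefficient of $r_s$ in $\rho_i$ is the probability that a pool has status $s$, given that its first unit has status $i$. If $N_i$ counts the units with status $i$, Bayes' rule therefore gives $\mathrm{E}_{\p}(N_i\mid\x)=nk\,p_i\rho_i$. The EM update is
\begin{equation}
\label{eq:em}
p_i^{(t+1)}=p_i^{(t)}\rho_i(\p^{(t)}),\qquad i\in S^*,
\end{equation}
with $p_{11}^{(t+1)}=0$. This is Result 1 of \citep{hm2019} in multiplicative form.

\subsection{Global maximum over the closure}

In the convex program, a stationary point on the face is a global maximizer provided that its Lagrange multiplier has the correct sign. The multiplier turns out to be $nk(1-r_{11})$.

\begin{lemma}
\label{lm:fixed}
Let $\x\notin\Rn$, and let $\p\in F$ satisfy $\ell(\p)>-\infty$ and $\rho_{10}=\rho_{01}=1$. Then
\begin{itemize}
\item[(a)] $r_{11}<1$;
\item[(b)] if $p_{00}>0$, then $\p=\hat\p$.
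\end{itemize}
\end{lemma}

This yields convergence of the algorithm for every sample to which it applies.

\begin{theorem}[Global convergence]
\label{thm:em}
Let $\x\notin\Rn$. From any $\p^{(0)}\in F$ with $p^{(0)}_{00},p^{(0)}_{10},p^{(0)}_{01}>0$, the iterates (\ref{eq:em}) converge to $\hat\p$. Moreover, $\hat p_{00}$, $\hat p_{10}$ and $\hat p_{01}$ are positive, even when $x_{00}=0$.
\end{theorem}

\section{Discussion}

We have shown that maximum likelihood estimation for the two-trait model is a convex problem in suitable coordinates. In terms of $\p$ the constraint is simple but the log-likelihood need not be concave. In terms of $\btheta$ the log-likelihood is concave, but the constraint involves $k$th roots of both signs. Passing to $\y$ makes one of those roots linear and the other two norms, while the log-likelihood stays concave. Lemma \ref{lm:convex} and (\ref{eq:gibbs}) are all that the proof of Theorem \ref{thm:main} uses; Lemma \ref{lm:fixed} is needed only for the algorithm.

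The argument relies on a common pool size and on tests without error, as does the original theorem. With unequal pool sizes or misclassification, the log-likelihood no longer has the form (\ref{eq:lly}), and we make no claim about those models. Nor have we revisited the two alternative estimators of \citep{hm2019} or the large sample comparisons given there.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lm:convex}}

(a) For $\y\in B$, the entries of $h(\y)$ sum to one and the three in (\ref{eq:h}) are non-negative. Hence $h(\y)\in\cPsi$ exactly when $g(\y)\ge0$. Since (\ref{eq:h}) restates (\ref{eq:theta}), the inverse map is $\p\mapsto(\theta_s(\p)^{1/k})_{s\in S^*}$.

(b) The norm is convex by Minkowski's inequality, so $g$ is concave. Each term of (\ref{eq:lly}) is a non-negative multiple of the logarithm of a non-negative concave function, so $\ell$ is concave. \qed

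\subsection{Proof of Theorem \ref{thm:main}}

The likelihood $e^{\ell}$ is continuous and not identically zero on the compact set $C$. Its set $M$ of maximizers there is thus non-empty, and it is convex by Lemma \ref{lm:convex}. By assumption, $\bar\y\notin C$. If some $\y\in M$ had $g(\y)>0$, a short step from $\y$ toward $\bar\y$ would remain in $C$, and it would increase $\ell$ by concavity and (\ref{eq:gibbs}). Therefore $g=0$ on $M$; that is, every maximizer has $p_{11}=0$.

For uniqueness, note first that
\begin{equation}
\label{eq:positive}
k\ge2,\qquad x_{10}>0,\qquad x_{01}>0.
\end{equation}
Indeed, $k=1$ would give $g(\bar\y)=\bar x_{11}\ge0$, while $x_{10}=0$ would give $g(\bar\y)=1-\|(\bar y_{00},\bar y_{01})\|\ge0$, and likewise for $x_{01}$. So (\ref{eq:lly}) contains the strictly concave terms $\log y_{10}$ and $\log y_{01}$. Any two points of $M$ must then share the same positive $y_{10}$ and $y_{01}$, since otherwise their midpoint would have larger likelihood. With these coordinates fixed, $g$ is strictly concave in $y_{00}$, because for $c>0$ the derivative
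\[
\frac{d}{dt}\|(t,c)\|=\left(\frac{t^k}{t^k+c^k}\right)^{1-1/k}
\]
is strictly increasing in $t\ge0$. A strictly concave function cannot vanish on an interval, so $M$ is a single point. \qed

\subsection{Proof of Corollary \ref{cor:open}}

(a) By continuity of the likelihood, a maximizer over $\bPsi$ is also a maximizer over $\cPsi$. One therefore exists exactly when $\hat\p\in\bPsi$. By Theorems \ref{thm:closed} and \ref{thm:main} and by (\ref{eq:h}), this means that $g(\bar\y)>0$ and $x_{00},x_{10},x_{01}>0$. In that case $\bar x_{11}=\theta_{11}(\hat\p)\ge\hat p_{11}^k>0$ as well.

(b) By the strong law of large numbers, almost surely $\bar x_s\to\theta_s\ge p_s^k>0$ for each $s$, and hence $g(\bar\y)\to p_{11}>0$. \qed

\subsection{Proof of Lemma \ref{lm:fixed}}

Since $\ell$ is finite, (\ref{eq:positive}) gives $p_{10},p_{01}>0$. Put $\lambda=1-r_{11}$. The equations $\rho_{10}=\rho_{01}=1$ say that
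\begin{equation}
\label{eq:r1}
r_{10}-r_{11}=\lambda u^{1-k},\qquad r_{01}-r_{11}=\lambda v^{1-k}.
\end{equation}
Substitute these into the identity $\sum_{s\in S}\theta_s(r_s-r_{11})=\lambda$, and use $u+v=1+a$. When $a>0$, this gives
\begin{equation}
\label{eq:r0}
r_{00}-r_{11}=\lambda\,(u^{1-k}+v^{1-k}-a^{1-k}).
\end{equation}

(a) Suppose that $\lambda\le0$, and let $\delta_s=\bar x_s-\theta_s=\theta_s(r_s-1)$. Then $\delta_{11}\ge0$. Also $r_{10}-1=\lambda(u^{1-k}-1)\le0$, so $\delta_{10}\le0$, and similarly $\delta_{01}\le0$. If $a=0$, then $x_{00}=0$ and $\delta_{00}=0$. If $a>0$, then $\delta_{00}\ge0$, because
\[
r_{00}-1=\lambda\,(u^{1-k}+v^{1-k}-a^{1-k}-1)\ge0.
\]
Here the bracket is non-positive since $z\mapsto z^{1-k}$ is convex, $u,v\in[a,1]$ and $u+v=a+1$.

Now move along $\btheta+t\boldsymbol{\delta}$, $0\le t\le1$, letting $a$, $u$, $v$ and $g=1+a-u-v$ vary according to (\ref{eq:theta}). Using $\sum_s\delta_s=0$, we find
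\[
k\,\frac{dg}{dt}=(a^{1-k}-u^{1-k})\,\delta_{00}+(u^{1-k}-v^{1-k})(-\delta_{10})+v^{1-k}\delta_{11},
\]
where the first term is absent if $\delta_{00}=0$. Wherever $u\le v$, every term is non-negative. Wherever $v\le u$, the same holds for the formula with the two traits interchanged. As $g=0$ at $t=0$, we obtain $g(\bar\y)\ge0$ at $t=1$, contrary to $\x\notin\Rn$. Hence $\lambda>0$.

(b) All four $\theta_s$ are now positive, so the point $\y$ corresponding to $\p$ is interior to $B$. There $\partial\ell/\partial y_s=nk\,y_s^{k-1}(r_s-r_{11})$ and
\[
-\nabla g=\bigl(y_{00}^{k-1}(u^{1-k}+v^{1-k}-a^{1-k}),\ y_{10}^{k-1}u^{1-k},\ y_{01}^{k-1}v^{1-k}\bigr).
\]
Thus (\ref{eq:r1}) and (\ref{eq:r0}) say that $\y$ is a stationary point of $\ell+nk\lambda g$, which is concave by (a) and Lemma \ref{lm:convex}. For every $\y'\in C$,
\[
\ell(\y')\le\ell(\y')+nk\lambda g(\y')\le\ell(\y)+nk\lambda g(\y)=\ell(\y),
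\]
and Theorem \ref{thm:main} gives $\p=\hat\p$. \qed

\subsection{Proof of Theorem \ref{thm:em}}

We use the standard ascent inequality for EM \citep{baum1967,dlr1977} and then exclude convergence to an edge, as is usual for multiplicative algorithms \citep[see, for example,][]{yu2010}.

By (\ref{eq:positive}), the three $\rho_i$ are positive whenever $p_{00},p_{10},p_{01}$ are, so these coordinates stay positive. Jensen's inequality gives
\[
\ell(\p^{(t+1)})-\ell(\p^{(t)})
=\log\mathrm{E}_{\p^{(t)}}\Biggl[\,\prod_{i\in S^*}\biggl(\frac{p_i^{(t+1)}}{p_i^{(t)}}\biggr)^{N_i}\Biggm|\x\Biggr]
\ge nk\sum_{i\in S^*}p_i^{(t+1)}\log\frac{p_i^{(t+1)}}{p_i^{(t)}}.
\]
By Pinsker's inequality, the last sum is at least $\frac12\bigl(\sum_i|p_i^{(t+1)}-p_i^{(t)}|\bigr)^2$. Hence $\ell(\p^{(t)})$ is non-decreasing and, since $\ell\le0$, we have $\p^{(t+1)}-\p^{(t)}\to\mathbf{0}$. The iterates lie in the compact set $\{\p\in F:\ell(\p)\ge\ell(\p^{(0)})\}$. On this set the $\rho_i$ are continuous and $p_{10},p_{01}>0$. It follows from (\ref{eq:em}) that every limit point has $\rho_{10}=\rho_{01}=1$, so Lemma \ref{lm:fixed} applies to it.

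Suppose that every limit point had $p_{00}=0$, so that $p_{00}^{(t)}\to0$. At each limit point, Lemma \ref{lm:fixed}(a) would give
\[
\rho_{00}=\rho_{10}+\rho_{01}-r_{11}=2-r_{11}>1.
\]
By compactness, $\rho_{00}(\p^{(t)})>1$ for all large $t$. The positive sequence $p_{00}^{(t)}$ would then be eventually increasing, a contradiction.

Some limit point therefore has $p_{00},p_{10},p_{01}>0$, and it equals $\hat\p$ by Lemma \ref{lm:fixed}(b). By monotonicity $\ell(\p^{(t)})\to\ell(\hat\p)$, so every limit point is a maximizer. Theorem \ref{thm:main} now gives $\p^{(t)}\to\hat\p$. \qed

\section{Failure of concavity in the prevalences}
\label{sec:example}

Lemma 1 of \citep{hm2019} asserts that $\ell$ is concave in $\p$. Its proof takes the Hessian in $\p$ to be $J'HJ$, where $H$ is the Hessian in $\btheta$ and $J=\partial\btheta/\partial\p$. This leaves out the term $\sum_s(\partial\ell/\partial\theta_s)\nabla^2\theta_s$, which can change the sign. For $k=2$, the second derivative of $\ell$ along the line $\p+t(1,-1,-1,1)$ is
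\[
-\frac{2x_{00}}{\theta_{00}}
-\sum_{s\in\{10,01\}}x_s\left(\frac{2}{\theta_s}+\frac{4\theta_{00}}{\theta_s^2}\right)
+x_{11}\left(\frac{2}{\theta_{11}}-\frac{4\theta_{00}}{\theta_{11}^2}\right).
\]
Take $\x=(1,1,1,25)$ and $\p=(1,1,1,1)/4$, so that $\btheta=(1,3,3,9)/16$. The value is
\[
-32-\frac{320}{9}+\frac{5600}{81}=\frac{128}{81}>0.
\]
The original proof of the boundary theorem applies the lemma to samples outside $\Rn$, on the larger domain where $p_{11}$ may be negative. It fails in that setting too: for $\x=(1,33,33,33)\notin\Rn$ and $\btheta=(0.01,0.45,0.45,0.09)$, the second derivative equals $64$.

\end{document}
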